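# The Regret of Continuous RANDOMIST: Exact Exponents and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediator feedback lets a policy optimizer evaluate every policy from the trajectories of a few. Metelli, Papini, D'Oro and Restelli (2021) analyzed the randomized algorithm RANDOMIST on finite policy spaces. For compact spaces they proposed, without guarantees, an ideal sampling density based on a product integral and a quadrature approximation of it. We determine the regret exponents of both. In dimension $d$, the ideal sampler has regret $\Theta(n^{(d+2)/(d+4)})$ on every instance with a unique nondegenerate interior optimum, and we compute the leading constant. Its worst-case regret is $\Theta(n^{(d+1)/(d+2)})$, an exponent already attainable with bandit feedback. The approximation is better than the ideal. Its worst-case regret is $n^{\max\{1/2,\,1-2/d\}+o(1)}$, so it attains the square-root exponent exactly when $d\le4$. Gaussian perturbations do not repair the ideal sampler, but Gumbel perturbations do.

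## 1 Introduction

Policy Optimization (PO) searches a parametric family of policies for one with high expected return. When the search is online, its cost is measured by the regret over $n$ episodes. Each episode reveals a whole trajectory, which can be reweighted to evaluate policies that were never run (Papini et al. 2019). Metelli et al. (2021) named this *mediator feedback*. It makes regret of order $\sqrt n$ a realistic target even over a continuum of policies.

The obstacle is policy selection, since an optimistic rule must maximize a non-convex index. RANDOMIST (Metelli et al. 2021) instead perturbs the estimated returns independently and plays the winner. On a continuum, its authors describe the winner by a product-integral density $\mathfrak g^*$. They approximate it by a density $\mathfrak g^\dagger$ built on the policies already executed, which they sample by Markov Chain Monte Carlo (MCMC). Their regret bounds cover finite spaces only, and they leave the analysis of the approximations open.

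We show how far the guarantees can be extended. The answer depends on the exponent $\beta$ for which the $\epsilon$-optimal policies have volume about $\epsilon^\beta$. A quadratic peak has $\beta=d/2$, and the worst Lipschitz case is $\beta=d$.

| Sampler | Volume $\sim c\,\epsilon^\beta$, every instance | Volume $\gtrsim\epsilon^\beta$, worst case |
|---|---|---|
| $\mathfrak g^*$ | $\Theta(n^{1-1/(\beta+2)})$ | $\Theta(n^{1-1/(\beta+2)})$ |
| $\mathfrak g^\dagger$ | at most $n^{1/2+o(1)}$ | $n^{\max\{1/2,\,1-2/\beta\}+o(1)}$ |
| $\mathfrak g^*$ with Gumbel noise | at most $n^{1/2+o(1)}$ | $n^{1/2+o(1)}$ |

All results concern the actual importance-sampling estimator, run on the data that the algorithm collects. To our knowledge, no regret bound was previously known for these samplers beyond the lower bounds that hold for all algorithms.

Section 2 fixes the setting and Section 3 recalls the two densities. Sections 4 and 5 analyze $\mathfrak g^*$ and $\mathfrak g^\dagger$. Section 6 reviews related work and Section 7 concludes. Proofs are in the Appendix.

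## 2 Preliminaries

**Mathematical Background.** We write $\|\cdot\|$ for the sup norm, $x_+=\max\{x,0\}$, and $d_2(p\|p')=\int p^2/p'$ for the exponentiated Rényi divergence.

**Policy Optimization.** The parameter space is the unit box $\Theta=[0,1]^d$. Policy $\pi_\theta$ induces a trajectory density $p_\theta$, and a trajectory $\tau$ has return $\mathcal R(\tau)\in[0,1]$. Let $J(\theta)=\int\mathcal Rp_\theta$, $J^*=\max J$ and $\Delta(\theta)=J^*-J(\theta)$. In round $t$ the learner selects $\theta_t$ and observes $\tau_t\sim p_{\theta_t}$ with its return. The initial parameter $\theta_1$ is fixed. The regret is $R(n)=\sum_{t\le n}\Delta(\theta_t)$.

The following condition is in force throughout.

**Assumption 1.** *There is a function $\ell(\tau)\ge0$ with $\mathbb E_{p_0}\exp(\ell^2/\ell_0^2)\le2$ such that, for all $\theta,\theta'$,*
$$|\log p_\theta(\tau)-\log p_{\theta'}(\tau)|\le\ell(\tau)\|\theta-\theta'\|.$$

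It holds for finite-horizon softmax policies with bounded features. It also holds for the fixed-covariance Gaussian hyperpolicies used by Metelli et al., where $\tau$ includes the sampled policy parameter. It implies that $J$ is Lipschitz and that mediator feedback is *perfect*, meaning $v:=\sup_{\theta,\theta'}d_2(p_\theta\|p_{\theta'})<\infty$.

**Instances.** Let $V(\epsilon)=\operatorname{vol}\{\theta:\Delta(\theta)\le\epsilon\}$. Fix $\beta\in(0,d]$, $\ell_0\ge10d/\beta$ and $c_0\in(0,1/3]$. The class $\mathcal C_\beta$ consists of the instances with $V(\epsilon)\ge c_0\epsilon^\beta$ for all $\epsilon\le1$. Since $J$ is Lipschitz, $\mathcal C_d$ contains all instances once $c_0$ is small enough.

An instance is *$\beta$-regular* if $J$ has a unique maximizer $\theta^*$ and $V(\epsilon)\sim c_1\epsilon^\beta$ as $\epsilon\to0$, for some $c_1>0$. For smooth $J$, a unique interior maximizer with nonsingular Hessian gives $\beta=d/2$. A unique maximizer at a vertex, with no vanishing partial derivative, gives $\beta=d$.

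## 3 Randomized Exploration in Compact Policy Spaces

We recall the construction of Metelli et al. (2021, Section 6 and Appendix F).

**Perturbed Estimates.** Fix $a>0$, $\alpha>1$ and $\kappa\in[0,1]$. Let $\Phi_t=\frac1{t-1}\sum_{i<t}p_{\theta_i}$. The effective number of trajectories, $\eta_t(\theta)=(t-1)/d_2(p_\theta\|\Phi_t)$, lies in $[(t-1)/v,\,t-1]$. The truncated estimate and its translated version are
$$\check J_t(\theta)=\frac1{t-1}\sum_{i<t}\min\left\{\sqrt{\frac{t\,d_2(p_\theta\|\Phi_t)}{\alpha\log t}},\ \frac{p_\theta(\tau_i)}{\Phi_t(\tau_i)}\right\}\mathcal R(\tau_i),\qquad f_t(\theta)=\check J_t(\theta)+\kappa\sqrt{\frac{\alpha\log t}{\eta_t(\theta)}}.$$
The *score* of $\theta$ is $Y_t(\theta)=f_t(\theta)+U_t(\theta)$, where
$$U_t(\theta)=\frac B{\eta_t(\theta)}-\frac a2,\qquad B\sim\mathrm{Bin}(m,1/2),\quad m=\lceil a\eta_t(\theta)\rceil.$$
We subtracted $a/2$ for convenience, which changes neither density below. Let $G_\theta$ be the c.d.f. of the score given the history.

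**The Two Densities.** The *product-integral sampler* draws $\theta_t$ from
$$\mathfrak g_t^*(\theta)\propto\int\frac{e^{-H(y)}}{G_\theta(y)}\,dG_\theta(y),\qquad H(y)=-\int_\Theta\log G_{\theta'}(y)\,d\theta'.$$
The *quadrature sampler* draws it from
$$\mathfrak g_t^\dagger(\theta)\propto I_t(\theta):=\int\prod_{i<t}G_{\theta_i}(y)\,dG_\theta(y).$$
Thus $I_t(\theta)$ is the probability that the score of $\theta$ is at least as large as independent scores of all past policies.

## 4 The Product-Integral Sampler

**Binomial Perturbations.** The ideal sampler misses the square-root rate on every regular instance, even in dimension one.

**Theorem 1.** *The product-integral sampler satisfies the following.*

*(a) On every $\beta$-regular instance,*
$$\mathbb ER(n)\sim\frac\beta{\beta+1}\,\Gamma\!\left(\frac{\beta+3}{\beta+2}\right)\left(\frac{a(\beta+1)(\beta+2)}{4c_1}\right)^{\frac1{\beta+2}}n^{\frac{\beta+1}{\beta+2}}.$$

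*(b) $\sup_{\mathcal C_\beta}\mathbb ER(n)=\Theta\big(n^{(\beta+1)/(\beta+2)}\big)$.*

For $\beta=d$, this is the exponent attained on Lipschitz problems with bandit feedback alone (Kleinberg, Slivkins and Upfal 2008).

Estimation is not the cause, since $f_t$ is uniformly within $t^{-1/2+o(1)}$ of $J$ (Lemma 1). The product integral counts a unit of volume as a single arm. A policy whose estimate exceeds the level $y$ by $\epsilon$ contributes density about $t\epsilon^2$ to $H(y)$. The winning level therefore sits a distance $\epsilon$ below $J^*$, where $t\epsilon^{2+\beta}\approx1$, and the sampler spreads over the policies above it.

**Other Perturbations.** Metelli et al. suggest that another noise law, such as the Gaussian, might improve RANDOMIST. Replace $U_t(\theta)$ by $\xi/\sqrt{\eta_t(\theta)}$. Here $\xi$ has a continuous, everywhere positive c.d.f., and $\mathbb P(\xi>x)\le Ce^{-cx}$ for $x\ge0$. We say that $\xi$ has *type $(q,\lambda)$*, with $q,\lambda>0$, if $-\log\mathbb P(\xi\le-x)\sim\lambda x^q$ as $x\to\infty$.

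**Theorem 2.** *Run the product-integral sampler with noise $\xi$.*

*(a) If $\xi$ has type $(q,\lambda)$, then on every $\beta$-regular instance*
$$\mathbb ER(n)\sim\frac{2\beta}{2\beta+q}\,\Gamma\!\left(1+\frac1{\beta+q}\right)A^{-\frac1{\beta+q}}\,n^{\frac12+\frac\beta{2(\beta+q)}},\qquad A=\lambda c_1\frac{\Gamma(\beta+1)\Gamma(q+1)}{\Gamma(\beta+q+1)}.$$
*The supremum over $\mathcal C_\beta$ has the same order in $n$.*

*(b) If $-\log\mathbb P(\xi\le-x)$ grows faster than every power of $x$, as for Gumbel noise, then $\sup_{\mathcal C_\beta}\mathbb ER(n)=n^{1/2+o(1)}$.*

Gaussian noise has $q=2$ and leaves the exponent of Theorem 1 unchanged. The exponent is set by the *left* tail of the noise, whereas optimism comes from the right tail.

## 5 The Quadrature Sampler

**Regret Exponents.** The approximation has a smaller exponent than the ideal sampler for every $\beta$.

**Theorem 3.** *With binomial perturbations, the quadrature sampler satisfies the following.*

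*(a) On every $\beta$-regular instance, $\mathbb ER(n)\le n^{1/2+o(1)}$.*

*(b) There is $c>0$ such that, for large $n$,*
$$c\,n^{\max\{1/2,\,1-2/\beta\}}\le\sup_{\mathcal C_\beta}\mathbb ER(n)\le n^{\max\{1/2,\,1-2/\beta\}+o(1)}.$$

Taking $\beta=d$, the worst-case exponent is $1/2$ if and only if $d\le4$.

The hard instance is a plateau with a small peak. While all past policies lie on the plateau, another plateau policy beats them with probability at least $1/t$. The peak can therefore be favored by a factor of at most $t$, however accurately it is estimated. Finding a peak of volume $V$ takes about $V^{-1/2}$ rounds. The upper bound shows that no landscape is substantially worse.

**Dependence on the Dimension.** The same example gives a non-asymptotic statement.

**Theorem 4.** *Let $h=\min\{1/4,\ a/(16+8\sqrt{2\alpha})\}$. For every $d$ and $\theta_1$ there is a one-step, two-action instance with $\ell\equiv4$ and $v\le2$ on which both samplers, with binomial perturbations, satisfy*
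$$\mathbb ER(n)\ge\frac{hn}2\qquad\text{for all }n\le\frac{2^d}{16(a+2)}.$$

**Markov Chain Monte Carlo.** Theorem 3(a) relies on exact sampling. Both MCMC variants of Metelli et al. make a fixed number of Gaussian proposals per round. If proposals outside $\Theta$ are rejected, the classical bound for random search applies to them.

**Proposition 5.** *Suppose each round draws at most a fixed number of proposals, from conditional densities bounded by a constant, and plays $\theta_1$ or one of the proposals drawn so far. On every $\beta$-regular instance with $\theta_1\ne\theta^*$, we have $\mathbb ER(n)=\Omega(n^{1-1/\beta})$.*

At a quadratic peak, this exceeds $\sqrt n$ once $d\ge5$. The continuous experiments of Metelli et al. have $d=2$ and $d=4$.

## 6 Related Works

**Mediator Feedback.** The closest work is Metelli et al. (2021), whose product-integral formula comes from D'Eramo et al. (2017). The later guarantees of Sharma et al. (2021) and Eldowa et al. (2024) concern other algorithms and finite policy sets. The weights $p_\theta/\Phi_t$ depend on later samples, a known difficulty in adaptive importance sampling (Cornuet et al. 2012; Marin, Pudlo and Sedki 2012). Lemma 1 handles it under Assumption 1.

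**Randomized Exploration.** RANDOMIST builds on Kveton et al. (2019). Hamidi and Bayati (2020) and Zhang and Combes (2021) exhibit high-dimensional failures of Thompson sampling in which the optimum is underestimated. In our lower bounds, better estimates would not help. The link between Gumbel noise and Gibbs sampling is classical. See Maddison, Tarlow and Minka (2014) for continua and Cesa-Bianchi et al. (2017) for bandits. The contrast in Theorem 2 parallels that between upper bounds for quadratic and entropic regularization over a continuum (Héliou et al. 2020; Alquier 2021).

**Global Optimization.** The function $I_t$ is a probability of improvement in the spirit of Kushner (1964). The halving argument for Theorem 3(a) adapts pure adaptive search (Zabinsky and Smith 1992). Theorem 3(b) needs a different argument, because on a plateau most samples do not improve.

## 7 Discussion and Conclusions

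Neither density proposed for continuous RANDOMIST admits a square-root regret guarantee in all dimensions. The product integral fails on every regular instance. Its quadrature succeeds on regular instances, and in the worst case only up to dimension four. A change of noise restores the square-root exponent for the product integral.

Three limitations remain. The upper bounds treat $d$ as fixed and assume exact sampling, so they make no computational claim. Theorems 2(b) and 3 leave a factor $n^{o(1)}$ undetermined. For the MCMC variants we prove only a lower bound.

## Index of the Appendix

- Appendix A gives lemmas on the estimates, the perturbations and the hard instances.
- Appendix B proves the results of Sections 4 and 5.
- Appendix C states two classical facts about the binomial law.

Constants $c,C>0$, and the meaning of "large $t$", may depend on $d,\beta,\ell_0,c_0,a,\alpha$, the noise law and the parameter $\gamma$ below. In claims about a single regular instance, they may also depend on that instance.

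## A Key Lemmas

### A.1 Estimates

**Lemma 1.** *Fix $\gamma\in(0,1/20)$ and any selection rule. For large $t$, with probability at least $1-1/t$, all $\theta$ and all $t/2\le u\le s\le t$ satisfy*
$$|f_s(\theta)-J(\theta)|\le t^{\gamma-1/2},\qquad|f_s(\theta)-f_u(\theta)|\le t^{\gamma-1}\sqrt{s-u}.\tag{1}$$
*In addition, surely, $0\le1/\eta_u(\theta)-1/\eta_s(\theta)\le C(s-u)/t^2$.*

*Proof.* Put $\Sigma_s=\sum_{i<s}p_{\theta_i}$, so that $1/\eta_s=\int p_\theta^2/\Sigma_s$. The last claim follows from
$$0\le\int p_\theta^2\left(\frac1{\Sigma_u}-\frac1{\Sigma_s}\right)\le\int\frac{p_\theta^2}{\Sigma_u^2}(\Sigma_s-\Sigma_u)\le\frac{s-u}{(u-1)^2}\,\mathbb E_{p_0}e^{3\ell}.$$
Hence the translation term of $f_s$ is $O(\sqrt{\log t/t})$ and changes by $O(\sqrt{\log t}\,(s-u)t^{-3/2})$. Both are negligible in (1), so it remains to treat $\check J_s$.

Let $w=t^{\gamma/9}$, $\mathcal T_0=\{\ell\le\log w\}$ and $\bar{\mathcal R}=\mathcal R\mathbf 1_{\mathcal T_0}$. Assumption 1 gives $p_\theta(\mathcal T_0^c)\le t^{-3}$ for large $t$. So, with probability at least $1-t^{-2}$, the first $t$ trajectories lie in $\mathcal T_0$. Their weights are then at most $w$, and truncation is inactive in rounds $s\in[t/2,t]$.

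On $\mathcal T_0$, the ratios $\rho_\theta=p_\theta/p_0$ lie in $[1/w,w]$. Call a convex combination of them a *mixture*. For an interval $S\subseteq\{1,\dots,t\}$, define the linear functional
$$D_S(g)=\sum_{i\in S}\Big(g(\tau_i)-\int gp_{\theta_i}\Big).$$
We claim that, with probability at least $1-t^{-2}$,
$$\left|D_S\!\left(\bar{\mathcal R}\,\frac{\phi_1\phi_2}{\phi_3\phi_4}\right)\right|\le w^8\sqrt{|S|}\quad\text{for all }S\text{ and all mixtures }\phi_1,\dots,\phi_4.\tag{2}$$

To see this, put $x=\phi_1\phi_2/w^2$ and $x'=\phi_3\phi_4/w^2$. Both lie in $[w^{-4},1]$ on $\mathcal T_0$. The function in (2) equals $\bar{\mathcal R}x\sum_{k\ge0}(1-x')^k$. The terms beyond $k_0=\lceil w^5\rceil$ sum to at most $w^4e^{-w}\le t^{-2}$. The $k$-th term is a convex combination of functions
$$\bar{\mathcal R}\,x_0\prod_{j=1}^k(1-x_j),\qquad x_j=\rho_{\vartheta_j}\rho_{\vartheta'_j}/w^2.$$
These take values in $[0,1]$ and are $(\log w)$-Lipschitz in each of their $2k+2$ parameters. For $k\le k_0$, rounding the parameters to a grid of mesh $t^{-2}$ changes them by at most $1/t$ and leaves $\exp(O(k_0\log t))$ fixed functions. The Azuma–Hoeffding inequality and a union bound give $|D_S|\le C\sqrt{|S|k_0\log t}$ for all these functions and all $S$. Summing over $k\le k_0$ proves (2).

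Since (2) is uniform, it applies to the random function $g_s=\bar{\mathcal R}\rho_\theta/\varphi_s$, where $\varphi_s=\Phi_s/p_0$. We have
$$\check J_s(\theta)-\int\bar{\mathcal R}p_\theta=\frac{D_{[1,s)}(g_s)}{s-1}=O(w^8t^{-1/2}),$$
which gives the first bound. For $s>u$, let $\varphi'$ be the average of $\rho_{\theta_i}$ over $u\le i<s$. Then
$$g_s-g_u=\frac{s-u}{s-1}\,\bar{\mathcal R}\,\frac{\rho_\theta(\varphi_u-\varphi')}{\varphi_s\varphi_u},$$
$$\check J_s-\check J_u=\frac{D_{[u,s)}(g_s)+D_{[1,u)}(g_s-g_u)}{s-1}-\frac{(s-u)\,D_{[1,u)}(g_u)}{(s-1)(u-1)}.$$
By (2), each term is $O(w^8\sqrt{s-u}/t)$. ∎

### A.2 Perturbations

Let $\psi_\theta=-\log G_\theta$, and let $\nu_\theta$ be the measure $dG_\theta/G_\theta$.

**Lemma 2.** *Consider noise of type $(q,\lambda)$, or the binomial perturbation with $(q,\lambda)=(2,2/a)$. Write $z=f_t(\theta)-y$. The following hold for large $t$, uniformly in $\theta$ and the history.*

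1. *Atoms of $\nu_\theta$ have mass at most one, and $\nu_\theta((y,\infty))\le\psi_\theta(y)$.*
2. *If $z\le0$, then $\psi_\theta(y)\le Ce^{-c\sqrt t|z|}$. If $\sqrt t\,z\ge C$, then $\psi_\theta(y)\ge c(\sqrt t\,z)^q$.*
3. *Let $z_t\to0$. On $[f_t(\theta)-z_t,\infty)$, the function $\psi_\theta$ has a finite bound independent of $\theta$, and $(1-o(1))(-d\psi_\theta)\le\nu_\theta\le-d\psi_\theta$.*
4. *If $z\to0$ and $\sqrt t\,z\to\infty$, then $\psi_\theta(y)\sim\lambda\big(\sqrt{\eta_t(\theta)}\,z\big)^q$.*

*Items 1–3 hold for every $q>0$ under the hypothesis of Theorem 2(b).*

*Proof.* For continuous noise, $\nu_\theta=-d\psi_\theta$. The claims then follow from the tail assumptions, from $\eta_t\asymp t$, and from $-\log G\le(1-G)/G$.

For the binomial, $U_t$ has mean $O(1/t)$ and variance $(1+o(1))a/(4\eta_t)$. Item 2 follows from Hoeffding's inequality and the fact that $G_\theta(y)\ge1/4$ for $z\le0$ and large $t$. Item 4 is Fact 1.

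At the atom $B=k$, the measure $\nu_\theta$ has mass $\mu_k=\mathbb P(B=k)/\mathbb P(B\le k)\le1$, while $\psi_\theta$ drops by $-\log(1-\mu_k)\ge\mu_k$. This proves item 1.

The atoms in item 3 have $k\ge(1/2-o(1))m$. For such $k$ and each fixed $j$, we have $\mathbb P(B=k-j)\ge(1-o(1))\mathbb P(B=k)$. Hence $\mu_k\to0$ uniformly, and so $\mu_k\sim-\log(1-\mu_k)$. Finally, $\psi_\theta\le m\log2$ above the lowest atom. ∎

### A.3 Instances

**The Plateau Instance.** Fix $h\in(0,1/4]$. There is one state and two actions, and the return equals the action $0$ or $1$. Set
$$\pi_\theta(1)=\tfrac12-\min\{h,\|\theta\|^{d/\beta}\}.$$
Assumption 1 holds with $\ell\equiv4d/\beta$, and all likelihood ratios are at most $1+4h\le2$. We have $V(\epsilon)=\epsilon^\beta$ for $\epsilon<h$ and $V(\epsilon)=1$ otherwise. So the instance is $\beta$-regular and belongs to $\mathcal C_\beta$.

The *plateau* $P=\{\Delta=h\}$ has volume $1-h^\beta$, and its policies are all identical. Reflecting the box if necessary, we arrange that $\|\theta_1\|\ge1/2$. Then $\theta_1\in P$ whenever $h^{\beta/d}\le1/2$.

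We also need the standard two-point lower bound.

**Lemma 3.** *Every algorithm has $\sup_{\mathcal C_\beta}\mathbb ER(n)\ge\sqrt n/48$.*

*Proof.* Let $\pi_\theta(1)=\frac14+\frac12\min\{1,(3x-1)_+\}$, where $x$ is the first coordinate of $\theta$. Action 0 returns $1/2$. Through a random transition, action 1 yields a Bernoulli return of mean $1/2\pm\zeta$, where $\zeta=1/(6\sqrt n)$. Both instances have $\ell\equiv6$ and $V(0)=1/3$, so both lie in $\mathcal C_\beta$.

The two gaps of any policy sum to $\zeta/2$. The KL divergence between the two laws of the history is at most $12n\zeta^2$, so their total variation distance is below $1/2$. The two expected regrets therefore sum to at least $n\zeta/4$. ∎

## B Proofs and Derivations

### B.1 Proofs of Section 4

We prove Theorems 1 and 2 together. Theorem 1 is the case $(q,\lambda)=(2,2/a)$.

Fix a large round $t$, and let
$$\epsilon=t^{-\frac q{2(\beta+q)}},\qquad y_x=J^*-x\epsilon.$$
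Then $(\sqrt t\,\epsilon)^q=\epsilon^{-\beta}$. Choose $\gamma$ so small that $t^{\gamma-1/2}=o(\epsilon)$, and condition on a history satisfying (1). The law of $\theta_t$ is the normalized first marginal of
$$Q(d\theta,dy)=e^{-H(y)}\,\nu_\theta(dy)\,d\theta.$$
Write $\nu=\int\nu_\theta\,d\theta$.

**Step 1: upper bound on $\mathcal C_\beta$.** Let $1\le x\le1/\epsilon$. A policy with $\Delta(\theta)\le x\epsilon/4$ has $f_t(\theta)-y_x\ge x\epsilon/2$. By Lemma 2(2),
$$H(y_x)\ge c\,V(x\epsilon/4)\,(\sqrt t\,x\epsilon)^q\ge cx^{\beta+q}.\tag{3}$$

Choose a constant $x_0$ with $H(y_{x_0})\ge1$. Above $y_{x_0}$, Lemma 2(3) applies to every $\theta$. Since $H$ is right-continuous and decreases to zero,
$$Q(\Theta\times\mathbb R)\ge\frac12\int_{(y_{x_0},\infty)}e^{-H}(-dH)\ge\frac{1-e^{-1}}2.\tag{4}$$

Lemma 2(1) and $\operatorname{vol}\Theta=1$ give $H(y)\ge\nu([y,\infty))-1$. Hence
$$Q(y\le y_x)\le e^{-H(y_x)/2}\int e^{(1-\nu([y,\infty)))/2}\,\nu(dy)\le4e^{-cx^{\beta+q}}.\tag{5}$$
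The last step uses (3) and the inequality $\nu\{y:\nu([y,\infty))\le s\}\le s$.

A policy with $\Delta(\theta)>2x\epsilon$ has $f_t(\theta)-y_x\le-x\epsilon/2$. By Lemma 2(1–2),
$$Q(\Delta>2x\epsilon,\ y>y_x)\le Ce^{-cx}.$$
Combining this with (4) and (5),
$$\mathbb P\big(\Delta(\theta_t)>2x\epsilon\mid\text{history}\big)\le C\big(e^{-cx^{\beta+q}}+e^{-cx}\big).\tag{6}$$
This is trivially true for $x>1/\epsilon$ as well. Histories violating (1) have probability at most $1/t=o(\epsilon)$, so $\mathbb E\Delta(\theta_t)\le C\epsilon$. Summing over $t$ gives the upper bounds on $\mathcal C_\beta$.

This step did not use Lemma 2(4). Under the hypothesis of Theorem 2(b), it therefore applies with every $q$. Together with Lemma 3, this proves Theorem 2(b).

**Step 2: effective sample size on a regular instance.** A regular instance belongs to $\mathcal C_\beta$ for suitable $c_0$. By Step 1 and the uniqueness of $\theta^*$, we have $\mathbb E\|\theta_i-\theta^*\|\to0$. Convexity and Assumption 1 give
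$$1\le d_2(p_\theta\|\Phi_t)\le\frac1{t-1}\sum_{i<t}\mathbb E_{p_\theta}e^{\ell\|\theta-\theta_i\|}\le1+\frac C{t-1}\sum_{i<t}\|\theta-\theta_i\|.$$
So, on a set of histories of probability $1-o(1)$, we have $\eta_t(\theta)\sim t$ uniformly on $\{\Delta\le r\epsilon\}$ for each fixed $r$. By (6), the other histories contribute $o(\epsilon)$ to $\mathbb E\Delta(\theta_t)$, and we discard them.

**Step 3: the limit law.** Fix $x>0$. Lemma 2(4) and the monotonicity of $\psi_\theta$ give, uniformly on $\{\Delta\le(x+1)\epsilon\}$,
$$\psi_\theta(y_x)=\epsilon^{-\beta}\Big[\lambda\big(x-\Delta(\theta)/\epsilon\big)_+^q+o(1)\Big].$$
Outside this set, $\psi_\theta(y_x)=o(1)$ uniformly, by Lemma 2(2). Moreover, $\epsilon^{-\beta}V(s\epsilon)\to c_1s^\beta$. Using Lemma 2(3), for every $r\in(0,\infty]$ we obtain
$$\int_{\Delta\le r\epsilon}\nu_\theta((y_x,\infty))\,d\theta\ \longrightarrow\ h_r(x):=\lambda c_1\int_0^r(x-s)_+^q\,\beta s^{\beta-1}\,ds.$$
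Likewise, $H(y_x)\to h_\infty(x)=Ax^{\beta+q}$.

These functions are monotone in $x$, and their limits are continuous and vanish for $x\le0$. The convergence is therefore uniform on each half-line $(-\infty,X]$. Inequality (5) controls large $x$, so
$$Q(\Delta\le r\epsilon)\longrightarrow\int_0^\infty e^{-Ax^{\beta+q}}\,dh_r(x).$$
The limit equals one for $r=\infty$. Thus $\Delta(\theta_t)/\epsilon$ converges in law to the $s$-marginal of the density proportional to
$$s^{\beta-1}(x-s)^{q-1}e^{-Ax^{\beta+q}},\qquad0<s<x.$$
Under this density, $s/x$ is $\mathrm{Beta}(\beta,q)$ and $Ax^{\beta+q}$ is an independent standard exponential. Inequality (6) gives uniform integrability, so
$$\mathbb E\Delta(\theta_t)\sim\frac\beta{\beta+q}\,\Gamma\!\left(1+\frac1{\beta+q}\right)A^{-\frac1{\beta+q}}\,t^{-\frac q{2(\beta+q)}}.$$
Summing over $t$ gives the stated asymptotics. Applying them to the plateau instance with $h=1/4$ gives the lower bounds on $\mathcal C_\beta$. ∎

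### B.2 Proofs of Section 5

**Proof of Theorem 3, lower bound.** Take a plateau instance with $h^\beta\le1/2$ and $\theta_1\in P$. Suppose $\theta_1,\dots,\theta_{t-1}\in P$. For $\theta\in P$, the $t$ scores defining $I_t(\theta)$ are i.i.d., so $I_t(\theta)\ge1/t$. Since $I_t\le1$ elsewhere, the sampler leaves $P$ in round $t$ with probability at most $2th^\beta$. Therefore
$$\mathbb P(\theta_1,\dots,\theta_n\in P)\ge1-2n^2h^\beta.\tag{7}$$
For large $n$, the choice $h=(2n)^{-2/\beta}$ gives $\mathbb ER(n)\ge hn/2$. Lemma 3 supplies the $\sqrt n$ term.

**Proof of Theorem 3, upper bounds.** Fix $\gamma\in(0,1/20)$ and a large $t$. Define
$$\delta=t^{2\gamma-1/2},\qquad r_s=\min_{i<s}\Delta(\theta_i),\qquad Z_s=\int I_s.$$
Call round $s\in[t/2,t]$ *good* if (1) holds for all pairs of rounds in $[t/2,s]$. This is determined before $\theta_s$ is drawn. All these rounds are good with probability at least $1-1/t$.

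**Step 1: the sampler stays near its record.** In a good round, Hoeffding's inequality gives $|Y_s(\theta)-J(\theta)|\le\delta$ except with probability $\zeta=2\exp(-ct^{4\gamma})$. Consequently,
$$I_s(\theta)\le2\zeta\ \text{ if }\Delta(\theta)>r_s+2\delta,\qquad I_s(\theta)\ge\tfrac12\ \text{ if }\Delta(\theta)\le r_s-2\delta.\tag{8}$$

We next bound $Z_t$ from below when round $t$ is good. Put $\delta_0=t^{\gamma-1/2}$. With probability at least $1/2$, all past scores are at most $J^*+2\delta_0$. A policy with gap at most $\delta_0$ reaches this level if $U_t\ge4\delta_0$. By Fact 1, that event has probability at least $\exp(-Ct^{2\gamma})$. Since $V(\delta_0)\ge c_0\delta_0^\beta$, we get $Z_t\ge\exp(-Ct^{2\gamma})\ge2t\zeta$. By (8),
$$\mathbb E\Delta(\theta_t)\le\mathbb Er_t+2\delta+2/t.\tag{9}$$

**Step 2: regular instances.** Suppose round $s$ is good and $r_s\ge4\delta$. By (8), $Z_s\le V(2r_s)+2\zeta\le Cr_s^\beta$. The integral of $I_s$ over $\{\Delta\le r_s/2\}$ is at least $cr_s^\beta$. So the record halves with probability bounded below, and the conditional mean of $r_{s+1}$ is at most $(1-c)r_s$. Iterating,
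$$\mathbb Er_t\le4\delta+(1-c)^{t/2-1}+1/t.$$
Insert this in (9) and sum over $t$. Since $\gamma$ is arbitrary, part (a) follows.

**Step 3: freezing the scores.** Now take any instance in $\mathcal C_\beta$. Let $N=\lfloor t^{1-4\gamma}\rfloor$, $u=t-2N$ and $\sigma_s(\theta)=\frac12\sqrt{a/\eta_s(\theta)}$. Define the frozen score
$$X(\theta)=f_u(\theta)+\sigma_u(\theta)W,\qquad W\sim\mathcal N(0,1).$$
For $s\ge u$, let $\bar M_s$ be the maximum of independent frozen scores of $\theta_1,\dots,\theta_{s-1}$. Given the history, put
$$\bar I_s(\theta)=\mathbb P(X(\theta)\ge\bar M_s),\qquad\bar Z_s=\int\bar I_s.$$
The sequence $\bar Z_s$ is nonincreasing.

In a good round $s\in[u,t]$, Lemma 1 gives $|f_s-f_u|\le2t^{-1/2-\gamma}$ and $|\sigma_s-\sigma_u|\le Ct^{-1/2-4\gamma}$. Fact 2 provides a coupling with $U_s=\sigma_sW+O((1+W^2)/t)$. Thus $|Y_s(\theta)-X(\theta)|\le3t^{-1/2-\gamma}$ whenever $|W|\le\log t$. This condition holds for all $s$ scores involved, except with probability $t^{-3}$.

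The discrepancy is $O(t^{-\gamma})$ standard deviations. For $0\le x\le Ct^{-\gamma}$ and every real $z$,
$$\mathbb P(W\ge z-x)\le2\,\mathbb P(W\ge z)+t^{-3}.$$
Indeed, the Gaussian hazard rate is at most $1+\log t$ on $(-\infty,\log t]$, and for $z>\log t$ the left side is below $t^{-3}$. Applying this inequality conditionally on $\bar M_s$ yields
$$I_s\le2\bar I_s+t^{-2},\qquad\bar I_s\le2I_s+t^{-2}.\tag{10}$$

**Step 4: the normalizer falls to nearly $1/t$.** Let $L=t^{1-5\gamma}$. Suppose round $s$ is good and $\bar Z_s\ge1/L$. Put $E=\{\theta:\bar I_s(\theta)\ge\bar Z_s/2\}$, so that $\int_E\bar I_s\ge\bar Z_s/2$. By (10), $Z_s\le3\bar Z_s$, and $I_s\ge\bar Z_s/8$ on $E$. Hence $\mathfrak g_s^\dagger\ge1/24$ on $E$.

Let $X'$ be an independent frozen score. Then
$$\begin{aligned}\mathbb E[\bar Z_s-\bar Z_{s+1}\mid\text{history}]&\ge\frac1{24}\int_E\!\int_E\mathbb P\big(\bar M_s\le X(\theta)<X'(\theta')\big)\,d\theta\,d\theta'\\&=\frac1{48}\,\mathbb E\left[\Big(\int_E\mathbb P\big(X(\theta)\ge\bar M_s\mid\bar M_s\big)\,d\theta\Big)^2\right]\\&\ge\frac{\bar Z_s^2}{192}\ \ge\ \frac{\bar Z_s}{192L}.\end{aligned}$$
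The equality uses symmetry in $(\theta,\theta')$ and the absence of ties. The next step is Jensen's inequality. Iterating over $N$ rounds and applying Markov's inequality,
$$\mathbb P\big(\bar Z_{u+N}\ge1/L,\text{ all rounds good}\big)\le Le^{-N/(192L)}\le1/t.$$

**Step 5: finding a good policy.** Suppose $\bar Z_{u+N}<1/L$. By (10) and monotonicity, $Z_s\le3/L$ in every later good round. Put $h=t^{(10\gamma-2)/\beta}$. While $r_s\ge h+2\delta$, (8) shows that such a round selects a policy of gap at most $h$ with probability at least $c_0h^\beta L/6$.

There are $N$ rounds left, and $Nh^\beta L\ge t^\gamma/2$. The probability that all are good and none succeeds is at most $\exp(-ct^\gamma)\le1/t$. Hence $\mathbb Er_t\le h+2\delta+3/t$. By (9),
$$\mathbb E\Delta(\theta_t)\le t^{(10\gamma-2)/\beta}+4t^{2\gamma-1/2}+5/t,$$
uniformly over $\mathcal C_\beta$. Summing over $t$ proves part (b), since $\gamma$ is arbitrary. ∎

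**Proof of Theorem 4.** Take the plateau instance with $\beta=d$ and the stated $h$. Then $\theta_1\in P$. The bound on $n$ gives $2n^2h^d\le1/2$ and $h^d(an+2)\le1/16$. The claim for $\mathfrak g^\dagger$ follows from (7).

For $\mathfrak g^*$, fix $2\le t\le n$ and any history. Across policies, the weights, truncation thresholds and translation terms differ by a factor of at most $1+4h$. Also $f_t\le2+\sqrt{2\alpha}$. Hence $f_t$ varies by at most $4h(2+\sqrt{2\alpha})\le a/2$ over $\Theta$.

Let $y$ be the score of a plateau policy when $B=\lceil m/2\rceil$. Then $G_\theta(y)\ge1/2$ on $P$. Moreover, $y$ is at least the lowest possible score of every policy, so $G_\theta(y)\ge2^{-(an+1)}$ everywhere. Thus $e^{-H(y)}\ge1/4$.

The unnormalized density is therefore at least $\frac14\mathbb P(B\ge\lceil m/2\rceil)\ge1/8$ on $P$, which gives $P$ mass at least $3/32$. Everywhere, the density is at most the number of atoms, hence at most $an+2$. So the complement of $P$ has mass at most $1/16$. It follows that $\theta_t\in P$ with probability at least $1/2$. ∎

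**Proof of Proposition 5.** The probability that some proposal in the first $n$ rounds has gap at most $\epsilon$ is at most $CnV(\epsilon)$. For $\epsilon=cn^{-1/\beta}$ with $c$ small, this is at most $1/2$. For large $n$, also $\Delta(\theta_1)>\epsilon$. Hence $\mathbb ER(n)\ge n\epsilon/2$. ∎

## C Auxiliary Results

Let $B\sim\mathrm{Bin}(m,1/2)$.

**Fact 1** (moderate deviations; Dembo and Zeitouni 1998, Theorem 3.7.1). *If $x\to\infty$ and $x=o(\sqrt m)$, then $-\log\mathbb P(B-m/2\ge x\sqrt m/2)\sim x^2/2$. The same holds for the lower tail.*

**Fact 2** (Tusnády's inequality; see Carter and Pollard 2004). *There is a coupling of $B$ with a standard normal $W$ such that $|B-m/2-\sqrt m\,W/2|\le1+W^2/8$.*
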